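# The Worst-Case Price of Adaptive Regret in Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hazan and Seshadhri showed that, with full information, an algorithm with low regret can be converted into one with almost the same regret on every interval of time. We determine what survives of this principle when the feedback is arbitrary and the learner may never see its own loss.

Consider a finite partial monitoring game against an oblivious adversary. Suppose that for every horizon $n\le T$ some learner keeps the expected running maximum of its regret below $\sqrt n$. We prove that expected regret $\tilde O(T^{5/8})$ is then achievable on every subinterval of $[T]$, whatever the size of the game. We also construct such games, depending on $T$ and exponentially large, in which every learner has expected regret $\tilde\Omega(T^{5/8})$ on some interval.

Adaptivity therefore has a polynomial price, but a smaller one than the $T^{2/3}$ paid by periodic restarts. For regret $n^\beta$ with $1/2\le\beta<1$, the exact exponent is $\beta+(1-\beta)^2/(3-2\beta)$. The upper bound is information-theoretic and makes no claim of efficiency.

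## 1 Introduction

An online learner has low regret if its total loss is close to that of the best fixed action. It has low *adaptive* regret if the same holds on every interval of time. Hazan and Seshadhri [HS07] introduced the second notion and showed that with full information it is nearly free: regret $R(T)$ can be turned into adaptive regret $R(T)+\tilde O(\sqrt T)$. Their reduction starts copies of the given algorithm at different times and follows those that are doing well.

This requires a way to tell how well a copy is doing. Under partial monitoring the learner receives only a signal, which need not determine even its own loss. An old copy may be right about the environment, or it may be losing heavily, and the signals can be identical in the two cases. One remedy always works, namely restarting every $n$ rounds. It turns regret $\sqrt n$ into adaptive regret $O(n+T/\sqrt n)$, which is $O(T^{2/3})$ at best.

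Is adaptivity free under every form of feedback? If not, are restarts the best general method? We show that both answers are negative, and we find the exact exponent.

### 1.1 Our Results

A *finite game* $G$ consists of finite sets of actions and outcomes, a loss $\ell(a,z)\in[0,1]$ and a signal $\sigma(a,z)$. The learner knows $G$. An oblivious adversary fixes outcomes $z_1,z_2,\dots$. In round $t$ the randomized learner plays $a_t$ and observes only $\sigma(a_t,z_t)$. The regret on an interval $I$ is

$$\mathrm{Reg}_I=\sum_{t\in I}\ell(a_t,z_t)-\min_u\sum_{t\in I}\ell(u,z_t),$$

where $u$ ranges over all actions. The regret on the empty interval is zero.

**Definition 1.** The *peak regret* and the *adaptive regret* of $G$ are

$$\text{Regret}_n(G)=\min_{\text{learner}}\max_{z}\ \mathbb E\max_{0\le t\le n}\mathrm{Reg}_{[1,t]},$$

$$\text{Adaptive-Regret}_T(G)=\min_{\text{learner}}\max_{z}\max_{I\subseteq[T]}\ \mathbb E\,\mathrm{Reg}_I .$$

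For $\beta\in[1/2,1)$ let

$$f(\beta)=\beta+\frac{(1-\beta)^2}{3-2\beta}.$$

The constants in our $O(\cdot)$ and $\Omega(\cdot)$ bounds are absolute. In particular, they do not depend on the game.

**Theorem 2.** *Let $\beta\in[1/2,1)$, $C\ge1$ and $T\ge2$. If a finite game satisfies $\text{Regret}_n(G)\le Cn^\beta$ for all $n\le T$, then*

$$\text{Adaptive-Regret}_T(G)=O\big(C\,T^{f(\beta)}\log^3T\big).$$

**Theorem 3.** *For every $\beta\in[1/2,1)$ and all sufficiently large $T$, there is a finite game with $\text{Regret}_n(G)\le n^\beta$ for all $n\le T$ and*

$$\text{Adaptive-Regret}_T(G)=\Omega\big(T^{f(\beta)}/\log^4T\big).$$

The exponent $f(\beta)$ lies strictly between $\beta$ and the exponent $1/(2-\beta)$ given by restarts.

| Peak regret | Worst-case adaptive regret (up to logarithms) | Restart bound |
|---|---|---|
| $n^{1/2}$ | $T^{5/8}$ | $T^{2/3}$ |
| $n^{2/3}$ | $T^{11/15}$ | $T^{3/4}$ |

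A learner whose regret stays below $R$ at all times up to $n$, with probability $1-1/n$, has peak regret at most $R+1$. Theorem 3 remains true if peak regret is replaced by ordinary expected regret, or if the maximum over $I$ is moved inside the expectation. We do not prove Theorem 2 for these two variants.

### 1.2 Techniques

The upper bound uses the fact that every action is also a comparator. Suppose one action is nearly optimal in each of many environments. Suppose also that each environment has a look-alike which no action distinguishes from it. We prove that a single action is then nearly optimal, on average, in the look-alikes. A copy of the base algorithm must compete with that action, so it cannot be losing much in secret.

This *merging lemma* makes it safe to keep a copy for as long as some fixed action appears to be good. For $\beta=1/2$, cut time into $K$ blocks. Sampling one round per block predicts an action with error $K^{-1/2}$ per round, so hidden losses can be held to about $T/K^{3/2}$. Restarting in each block costs $\sqrt{KT}$. These two terms balance at $T^{5/8}$.

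For the lower bound we build a game in which information of lasting value may carry a hidden toll. A toll is always preceded by a hidden opportunity to beat every fixed action. The two are tied together by a polynomial, which the learner can fingerprint but cannot read. A learner judged from the first round can verify that any toll has been paid for in advance. A learner judged on intervals cannot rely on earlier gains.

### 1.3 Relation to previous work

Adaptive regret [HS07] strengthens the tracking guarantees of [HW98]. Daniely, Gonen and Shalev-Shwartz [DGS15] showed that bandit feedback rules out near-optimal bounds in terms of the *length* of each interval. That obstruction is compatible with a bound of $\tilde O(\sqrt T)$ on all intervals, and such a bound holds even for bandit convex optimization [LBZRA25]. Tracking under bandit feedback is studied in [ACFS02, WL21, Zha26]. In these works the learner observes its own loss, possibly with noise.

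For partial monitoring, the classification in [BFPRS14] concerns a fixed game as $T\to\infty$. The upper bounds obtained from information ratios and decision-estimation coefficients [Lat22, FRSS22] depend on the number of actions. To our knowledge, restarting was the best known general method with no dependence on the size of the game, and no polynomial separation was known under the hypothesis of Theorem 2.

We borrow several tools. The passage to a Bayesian problem is standard; see [LS19]. Lemma 6 is a change-of-measure argument in the style of [FGH23]. Paying for restarts with negative regret appears in [HL16, BLE17, Zha26]. Our dyadic lifetimes adapt Woodruff's scheme from [HS07]. The hiding property of random polynomials is the one used in secret sharing [Sha79].

## 2 Applications

**Limits of reductions.** By Theorem 3, the reduction of [HS07] has no rate-preserving extension to arbitrary feedback. This holds even if the reduction knows the game and has unlimited computation. Any such extension must restrict the game, for example through its feedback or its size.

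**Tracking under arbitrary feedback.** Theorem 2 gives a tracking bound that does not depend on the size of the game.

**Corollary 4.** *Under the hypothesis of Theorem 2, for every given $S\in[T]$ there is a learner whose expected regret against any action sequence with at most $S$ constant segments is $O(C\,S^{1-f(\beta)}T^{f(\beta)}\log^3T)$.*

*Proof.* Restart the learner of Theorem 2 every $\lceil T/S\rceil$ rounds. The restarts and the switches cut time into at most $2S$ intervals. Apply the theorem to each. The case $S=T$ is trivial. ∎

## 3 The first step

### 3.1 Parameters

Both theorems use the same parameters. Logarithms are binary. Let $K$ be the power of two in $[T^\kappa,2T^\kappa)$, where $\kappa=(1-\beta)/(3-2\beta)$. Set

$$L=\lfloor T/K\rfloor,\qquad M=1+\log K,\qquad \varepsilon=K^{\beta-1},\qquad \Delta=L^{\beta-1},\qquad A=\varepsilon L .$$

Since $L^{1-\beta}=\Theta(K^{2-\beta})$ and $\beta\ge1/2$,

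$$A=\Theta(KL^\beta)=\Theta(T^{f(\beta)}),\qquad \Delta=\Theta(\varepsilon/K),\qquad \varepsilon\Delta=\Theta(T^{\beta-1}),\qquad 1/\Delta\le L^\beta. \tag{1}$$

In particular, $K^2$ and $K/\Delta$ are both $O(A)$.

### 3.2 From one block to the whole horizon

In proving Theorem 2 we may divide the losses by $C$ and assume $C=1$. We may also assume that $K$ exceeds a large absolute constant, since otherwise $T=O(A)$. Put

$$\gamma=ML^\beta/A=\Theta(M/K).$$

Let $\mathcal B_n$ be a learner attaining $\text{Regret}_n(G)\le n^\beta$. We will start copies of $\mathcal B_n$ with fresh randomness and run each on at most $n$ rounds, selected by independent coins. The *peak* of a copy is its largest regret on an initial segment of its own rounds. Conditioned on the outcomes and on everything before its birth, its expected peak is at most $n^\beta$. Stopping a copy early can only reduce its peak.

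The main lemma concerns a single block. It is proved in Section 5.

**Lemma 5.** *Given actions $x_1,\dots,x_M$, there is a learner for $L-M$ rounds with the following guarantees on every outcome sequence.*

1. *For all $m\in[M]$ and all actions $u$,*
$$\mathbb E\sum_t\big(\ell(a_t,z_t)-\ell(u,z_t)\big)\le\gamma\sum_t\big(\ell(x_m,z_t)-\ell(u,z_t)\big)+O\Big(\frac{A\log^3T}{K}\Big).$$
2. *For every interval $I$, $\ \mathbb E\,\mathrm{Reg}_I=O(A\log^3T)$.*

*Proof.* (Theorem 2) Cut time into $K$ blocks of $L$ rounds. The remaining rounds cost at most $K$.

For each $m\in[M]$, partition the blocks into consecutive groups of $2^{m-1}$ blocks, and give each group its own copy of $\mathcal B_K$. At the start of block $k$, the copy at level $m$ proposes an action $x_{k,m}$. Choose $M$ distinct uniformly random rounds of the block, one per level. Play the proposals in these rounds and give each copy its signal. On the other rounds run Lemma 5 with $x_{k,1},\dots,x_{k,M}$.

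Write $\ell_k(a)$ for the total loss of $a$ in block $k$. Each proposal is independent of the round in which it is played. Hence, for a group $U$ at level $m$ and any action $u$,

$$\mathbb E\sum_{k\in U}\big(\ell_k(x_{k,m})-\ell_k(u)\big)\le LK^\beta=KA .$$

An interval consists of at most two partial blocks and at most $2M$ groups. Apply part 2 of the lemma to the partial blocks. Apply part 1 to every other block, with $m$ the level of its group. The rounds withheld from the lemma change each block's bound by at most $2M$. The total is

$$O(A\log^3T)+2MK+2M\gamma KA=O(A\log^3T).\qquad∎$$

## 4 Merging via mixtures

For a distribution $D$ on outcomes, define

$$\ell_D(a)=\mathbb E_{z\sim D}\,\ell(a,z),\qquad V(D)=\min_a\ell_D(a),\qquad r_D(a)=\ell_D(a)-V(D)\ge0 .$$

The squared Hellinger distance between the signals of $a$ under $D$ and $D'$ is

$$H_a(D,D')=1-\sum_o\sqrt{D(\sigma(a,\cdot)=o)\,D'(\sigma(a,\cdot)=o)} .$$

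It is jointly convex in $(D,D')$. We extend $\ell_D(a)$, $r_D(a)$ and $H_a$ linearly to distributions on actions. The next lemma is proved in Appendix A.

**Lemma 6.** *For every $D$ there is a distribution $p(D)$ on actions such that, for all $D'$,*

$$r_{D'}(p(D))\le4\varepsilon+12K\,H_{p(D)}(D,D').$$

The main lemma of this section is the following.

**Lemma 7 (Merging).** *Let $(D,D')$ be a finitely supported random pair of distributions, and let $x$ be an action. Put $\psi=\max_\phi\mathbb E\,H_{\phi(D)}(D,D')$, where $\phi$ ranges over maps from distributions to actions. Then there is a single action $g$ with*

$$\mathbb E\,r_{D'}(g)\le O(M)\cdot\big(\mathbb E\,r_D(x)+\varepsilon+K\psi\big).$$

Let $\omega$ be a finitely supported probability measure on distributions. Write $r_\omega$ for the $\omega$-average of $r_D$. Write $p_\omega=p(\bar\omega)$, where $\bar\omega$ is the mean of $\omega$. The functions $r_\omega$ and $r_{\bar\omega}$ differ by a constant, so Lemma 6 gives

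$$r_\omega(p_\omega)\le r_\omega(x)+4\varepsilon. \tag{2}$$

We first bound the effect of perturbing one part of a mixture.

**Claim 8.** *Let $(D_s,D'_s)$, $s\in S$, be finitely many pairs. Let $\omega=\alpha\cdot\mathrm{unif}(D_s:s\in S)+(1-\alpha)\omega'$ with $0<\alpha\le1$. For every distribution $q$ on actions,*

$$\operatorname*{avg}_s r_{D'_s}(p_\omega)\le\operatorname*{avg}_s r_{D'_s}(q)+\frac{1-\alpha}{\alpha}\,r_{\omega'}(q)+\frac{4\varepsilon}{\alpha}+12K\operatorname*{avg}_s H_{p_\omega}(D_s,D'_s).$$

*Proof.* Let $E=\alpha\operatorname{avg}_sD'_s+(1-\alpha)\bar\omega'$. By Lemma 6 and joint convexity,

$$\ell_E(p_\omega)-\ell_E(q)\le4\varepsilon+12K\alpha\operatorname*{avg}_sH_{p_\omega}(D_s,D'_s).$$

The left side equals

$$\alpha\operatorname*{avg}_s\big(r_{D'_s}(p_\omega)-r_{D'_s}(q)\big)+(1-\alpha)\big(r_{\omega'}(p_\omega)-r_{\omega'}(q)\big).$$

Drop the nonnegative term $r_{\omega'}(p_\omega)$ and divide by $\alpha$. ∎

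*Proof.* (Lemma 7) Let $\delta=\mathbb E\,r_D(x)+\varepsilon+K\psi$, and let $\mu$ be the law of $D$. Take independent copies $(D_s,D'_s)$, $s\in[K]$, of the pair.

Every mixture $\omega$ below depends only on the unprimed distributions. So the last term of Claim 8 always has expectation at most $12K\psi$. Every such mixture also satisfies $\mathbb E\,r_\omega(x)=\mathbb E\,r_D(x)$, so (2) gives $\mathbb E\,r_\omega(p_\omega)\le4\delta$.

*Step 1: one environment.* For $k=1,\dots,\log K$, let $\omega_k$ put weight $1-2^{-k}$ on $D_1$ and weight $2^{-k}$ on $\mu$. Let $q_k=p_{\omega_k}$. Then $\mathbb E\,r_\mu(q_k)\le2^{k+2}\delta$.

For $k=\log K$, apply Claim 8 with $q$ a best action for $D'_1$. Since $1/K\le\varepsilon$, this gives $\mathbb E\,r_{D'_1}(q_k)=O(\delta)$. For smaller $k$, apply it with $q=q_{k+1}$. Since $(1-\alpha)/\alpha\le2^{1-k}$,

$$\mathbb E\,r_{D'_1}(q_k)\le\mathbb E\,r_{D'_1}(q_{k+1})+O(\delta).$$

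Hence $\mathbb E\,r_{D'_1}(q_1)=O(M\delta)$.

*Step 2: doubling the number of environments.* For $S\subseteq[K]$, let $\omega_S=\frac12\mathrm{unif}(D_s:s\in S)+\frac12\mu$ and $q_S=p_{\omega_S}$. Then $\mathbb E\,r_\mu(q_S)\le8\delta$. For $|S|=2^i$ put

$$e_i=\mathbb E\operatorname*{avg}_{s\in S}r_{D'_s}(q_S).$$

Step 1 shows that $e_0=O(M\delta)$.

Let $S,S'$ be disjoint sets of size $2^i$. Write

$$\omega_{S\cup S'}=\tfrac14\mathrm{unif}(D_s:s\in S)+\tfrac34\omega',\qquad \omega'=\tfrac13\mathrm{unif}(D_s:s\in S')+\tfrac23\mu .$$

The pairs indexed by $S'$ are independent of $q_S$, so $\mathbb E\,r_{\omega'}(q_S)=\mathbb E\,r_\mu(q_S)\le8\delta$. Claim 8 with $q=q_S$, and the symmetry between $S$ and $S'$, give $e_{i+1}\le e_i+O(\delta)$. Thus $e_{\log K}=O(M\delta)$.

*Step 3: from the sample to the population.* Draw $z_s\sim D'_s$ independently. Unconditionally, these outcomes are i.i.d. with law $\bar D'=\mathbb E D'$. The expected loss of $\mathcal B_K$ on them is at least $KV(\bar D')$. By its regret bound, that loss is at most

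$$\mathbb E\sum_s\ell_{D'_s}(q_{[K]})+K^\beta=K\big(\mathbb E\,V(D')+e_{\log K}+\varepsilon\big).$$

Let $g$ be a best action for $\bar D'$. Then $\mathbb E\,r_{D'}(g)=V(\bar D')-\mathbb E\,V(D')=O(M\delta)$. ∎

## 5 Pruning via posterior tests

We now prove Lemma 5. Consider a zero-sum game in which the adversary chooses an outcome sequence and a hidden *label* $\theta$. The label is either an index $m\in[M]$ or an interval $I$. For $\theta=I$ the payoff is $\mathrm{Reg}_I$. For $\theta=m$ the payoff is

$$K\Big[\sum_t\big(\ell(a_t,z_t)-\ell(u,z_t)\big)-\gamma\sum_t\big(\ell(x_m,z_t)-\ell(u,z_t)\big)\Big],$$

where $u$ is a best action for the block. Since $\gamma\le1$, this is the worst $u$ for part 1 of the lemma.

Both players have finitely many pure strategies. By the minimax theorem it suffices to fix a prior $\mathbb P$ on $(\theta,z)$ and find a learner with expected payoff $O(A\log^3T)$.

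Let $P_\theta$ be the law of the sequence given $\theta$. For labels of probability zero, choose it arbitrarily. For a law $P$, let $P[t]$ be the probability under $P$ that the actions played before round $t$ produce the signals observed. Let $D^\theta_t$ and $\bar D_t$ be the conditional laws of $z_t$ given these signals, under $P_\theta$ and $\mathbb P$ respectively.

Index $m$ is *alive* in round $t$ if $P_m[s]\ge\mathbb P[s]/T^2$ for all $s\le t$. The following facts are proved in Appendix A.

**Lemma 9.** *For every learner and every $m$, the probability under $P_m$ that $m$ ever dies is at most $T^{-2}$. Under $\mathbb P$,*

$$\mathbb E\sum_t\mathbf 1\{m\text{ alive}\}\,H_{a_t}(D^m_t,D^\theta_t)=O(\log T),\qquad \mathbb E\sum_tH_{a_t}(\bar D_t,D^\theta_t)=O(\log T).$$

The learner keeps a *main copy* of $\mathcal B_L$ and a *scout copy* of $\mathcal B_K$. Each holds a pending action until it is played. Index $m$ *watches* round $t$ if it is alive and $\sum_s r_{D^m_s}(x_m)<A$, where $s$ runs over all rounds from the birth of the current main copy to $t-1$.

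Divide the block into *cells* of $\lceil A\rceil$ rounds, numbered from $0$. There are at most $K$ cells. A main copy born in cell $c>0$ has a lifetime of $2^v$ cells, where $2^v$ is the largest power of two dividing $c$. The first copy has unlimited lifetime.

> **Algorithm 1** (one block, given the prior)
>
> In each round $t$, draw a role independently of everything else.
>
> 1. *Scout*, with probability $1/K$. Play and update the scout copy. Replace it after every $K$ such rounds.
> 2. *Greedy*, with probability $\gamma$. Draw the action from $p_t=p(\bar D_t)$.
> 3. *Test $m$*, with probability $\Delta$ for each $m$. If $m$ is alive, play an action maximizing $\mathbb E[H_a(D^m_t,D^\theta_t)\mid\text{history}]$. Otherwise play any action.
> 4. *Main*, with the remaining probability. Play and update the main copy.
>
> At the end of each cell, replace the main copy if its lifetime is over or if no index would watch the next round.

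The first three roles have total probability $O(M/K)$, which is at most $1/2$ for large $K$. Let $\psi^m_t$ be the maximum in step 3, or $0$ if $m$ is dead. Lemma 9, restricted to the test rounds, gives

$$K\,\mathbb E\sum_t\psi^m_t=O(K\log T/\Delta)=O(A\log T). \tag{3}$$

Lemma 9 restricted to the greedy rounds, together with Lemma 6, gives

$$\mathbb E\sum_t r_{D^\theta_t}(p_t)\le4\varepsilon L+O(K\log T/\gamma)=O(A\log T). \tag{4}$$

Given any label, the expected sum of the peaks of all scout copies is at most $(L/K^2+1)K^\beta=O(L^\beta)$. For the main copies it is at most $KL^\beta=O(A)$.

Lemma 5 follows from the next two claims.

**Claim 10.** *The labels $m\in[M]$ contribute $O(A\log^2T)$ to the expected payoff.*

*Proof.* Condition on $\theta=m$, and let $\Gamma=\sum_tr_{D^m_t}(x_m)$.

While $m$ is alive, a main copy that is replaced for lack of watchers has contributed at least $A$ to $\Gamma$. Every other replacement increases the power of two dividing the birth cell. So there are at most $M(1+\Gamma/A)$ main copies if $m$ never dies, and at most $K$ in any case. The expected regret against $u$ on the main rounds is therefore at most

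$$L^\beta\big(M+M\,\mathbb E\Gamma/A+1\big)=\gamma\,\mathbb E\Gamma+O(ML^\beta).$$

The scout rounds contribute $O(L^\beta)$. The test rounds contribute at most $M\Delta L=ML^\beta$. The greedy rounds contribute exactly

$$\gamma\,\mathbb E\sum_tr_{D^m_t}(p_t)-\gamma\,\mathbb E\Gamma+\gamma\,\mathbb E\sum_t\big(\ell(x_m,z_t)-\ell(u,z_t)\big).$$

The terms in $\Gamma$ cancel, and the payoff subtracts the last term. The conditional payoff is thus at most

$$O(MKL^\beta)+K\gamma\,\mathbb E\sum_tr_{D^m_t}(p_t).$$

Weight this by the prior, sum over $m$, and use (4) with $K\gamma=O(M)$. ∎

**Claim 11.** *The interval labels contribute $O(A\log^3T)$ to the expected payoff.*

*Proof.* For $\theta=I$, let $u$ be a best action on $I$. Call the main copy that is running in the first round of $I$ the *old copy*.

Rounds other than main rounds contribute $O(ML/K)=O(MA)$. Main copies born after the old copy contribute at most the sum of their peaks, which is $O(A)$ in expectation. It remains to treat the old copy.

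Let $U_t$ indicate that $\theta$ is an interval containing $t$ and that the old copy is running. Let $\chi_t$ indicate a main round. Let $c_t$ be the scout's pending action. We compare $a_t$ with $c_t$, and $c_t$ with $u$.

The rounds with $U_t=1$ form an interval. On any interval, the regret of the scout rounds is at most $K$ plus the sum of the scout peaks. Given $\theta$, $z$ and the past, the variables $U_t$ and $c_t$ are fixed, and a main round is at most $K$ times as likely as a scout round. This ratio is the same in every round. Hence

$$\mathbb E\sum_tU_t\chi_t\big(\ell(c_t,z_t)-\ell(u,z_t)\big)\le K\big(K+O(L^\beta)\big)=O(A).$$

Conditioning instead on $\theta$ and the learner's history gives

$$\mathbb E\sum_tU_t\chi_t\big(\ell(a_t,z_t)-\ell(c_t,z_t)\big)\le\mathbb E\sum_tU_t\chi_t\,r_{D^\theta_t}(a_t). \tag{5}$$

The terms on the right are nonnegative. The unwatched rounds of a copy all lie in its last cell, so they contribute at most $\lceil A\rceil$.

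Now fix $m$. A copy running in cell $i$ was born in a cell obtained from $i$ by zeroing some number of its lowest bits. So $I$ determines a set of at most $M$ possible birth cells for the old copy. Let $W_t$ indicate that $\theta$ is an interval, that the current main copy was born in one of these cells, and that $m$ watches $t$. By the definition of watching,

$$\sum_tW_t\,r_{D^m_t}(x_m)\le M(A+1).$$

Apply Lemma 7 with $x=x_m$ to the pair $(D^m_t,D^\theta_t)$, under the measure $\mathbb E\sum_tW_t(\cdot)$ normalized to have mass one. If its mass is zero, there is nothing to prove. Before normalization the mass is at most $L$. Moreover, for every map $\phi$,

$$\mathbb E\sum_tW_t\,H_{\phi(D^m_t)}(D^m_t,D^\theta_t)\le\mathbb E\sum_t\psi^m_t .$$

By (3), we obtain one fixed action $g$ with

$$\mathbb E\sum_tW_t\,r_{D^\theta_t}(g)\le O(M)\big(MA+\varepsilon L+A\log T\big)=O(A\log^2T).$$

For each main copy, the rounds with $W_t=1$ form an initial segment of its life, possibly empty. So $\sum_tW_t\chi_t(\ell(a_t,z_t)-\ell(g,z_t))$ is at most the sum of the main peaks. Since $W_t$ is determined by $\theta$ and the history,

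$$\mathbb E\sum_tW_t\chi_t\,r_{D^\theta_t}(a_t)\le O(A)+\mathbb E\sum_tW_t\,r_{D^\theta_t}(g)=O(A\log^2T).$$

Summing over $m$ bounds the watched part of (5) by $O(A\log^3T)$. ∎

## 6 Incorporating hidden tolls

We turn to Theorem 3, with the parameters of Section 3.1. Let $\mathbb F$ be a field with between $3T^4$ and $6T^4$ elements, and let $N=8L$. Let $\mathcal D$ be the set of dyadic subintervals of $[K]$ with at least two elements.

**Outcomes.** An outcome $z$ consists of:

- a *stage* $j\in[K]$;
- *labels* $s_1,\dots,s_K\in\mathbb F$ and *secrets* $w_1,\dots,w_K\in\mathbb F$;
- a polynomial $F_J$ over $\mathbb F$ of degree at most $T$, for each $J\in\mathcal D$;
- a number $\nu\in[N]$.

The interval $J$ is *marked* if $\deg F_J=T$.

A *path* of depth $i\in\{0,\dots,K\}$ is an element of $\mathbb F^i$. It is *correct* if it equals $(s_1,\dots,s_i)$. The *node* of $z$ is the correct path of depth $j$.

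For $i\in[K]$, let $\pi_i(z)$ list $s_1,\dots,s_i$, $w_1,\dots,w_i$ and all $F_J$ with $\max J\le i$. A *password* of depth $i$ is any tuple of this format. It is *correct* if it equals $\pi_i(z)$. A password determines its *prefixes* of smaller depth, and revealing it counts as revealing them too.

**Actions.** An action consists of:

- a path $x$;
- a password $\pi$, or the symbol $\bot$ (abstain);
- a list of at most $2T^2$ paths and passwords;
- a point $\xi\in\mathbb F$, and a *tag* $y_J\in\mathbb F\cup\{\bot\}$ for each $J\in\mathcal D$;
- a number $\nu'\in[N]$.

The interval $J$ is *triggered* if $j\in J$ and $F_J(\xi)=y_J$.

**Losses.** The loss is $\frac15(3\varepsilon\cdot\mathrm{path}+\varepsilon\cdot\mathrm{toll}+\mathrm{pass})$, with the following terms.

- $\mathrm{path}=0$ if $x$ is correct, has depth $i\ge j$, and no marked $J$ satisfies $j<\min J\le i$. Otherwise $\mathrm{path}=1$.
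- $\mathrm{toll}=1$ if some marked interval is triggered. Otherwise $\mathrm{toll}=0$.
- $\mathrm{pass}=\Delta$ if $\pi=\bot$. It is $0$ if $\pi$ is correct and has depth at least $j$. Otherwise it is $1$.

**Signals.** The learner sees:

1. the node, and $F_J(\xi)$ for every $J\in\mathcal D$;
2. the path or pass value of each item on its list;
3. $\pi_i(z)$ for each $i>j$ such that the list contains the correct path of depth $i$;
4. if $\nu'=\nu$ (a *lottery win*), the password $\pi_i(z)$, where $i$ is the largest of $j$ and the right endpoints of the triggered intervals.

Triggering a long interval thus offers the chance of a long-lasting password, at the risk of an unseen toll. Theorem 3 follows from the next two lemmas, after dividing the losses by a suitable multiple of $\log^3T$.

**Lemma 12.** *For large $T$, this game has $\text{Regret}_n=O(n^\beta\log^3T)$ for all $n\le T$.*

**Lemma 13.** *For large $T$, this game has $\text{Adaptive-Regret}_T=\Omega(A/\log T)$.*

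Lemma 12 is proved in Appendix B.

*Proof.* (Lemma 13) Define a law $P$ on sequences as follows. The stages $1,\dots,K$ appear in order, for $L$ rounds each. Later rounds are ignored. The labels, secrets and polynomials are drawn once and used in every round. They are independent and uniform, with every polynomial of degree less than $T$. The number $\nu$ is drawn afresh and uniformly in each round.

The law $Q_J$ is the same, except that $X^T$ is added to $F_J(X)$.

Consider the action with the correct path and password of depth $K$ and no tags. It has zero loss in every round under $P$. Under $Q_J$ it has zero loss throughout the stages in $J$.

Fix a learner whose expected regret is at most $R$ on every interval and sequence. Suppose that $R\le A/(10\log K)$, since otherwise we are done.

*Removing lucky guesses.* Let the *reach* $\rho_t$ be the largest depth won in the lottery before round $t$, initially $0$. In the *ideal game* we treat as incorrect every listed path of depth greater than $\max(j_t,\rho_t)$, and every listed or played password of depth greater than $\rho_t$.

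In the ideal game, items 2 and 3 of the signal are determined by the action, the node and $\pi_{\rho_t}$. The only point to check is that they use no unknown marks. If $\rho_t>j_t$, then $\rho_t=\max J'$ for some dyadic $J'$ containing $j_t$. Every $J$ with $j_t<\min J\le\rho_t$ meets $J'$ and omits $j_t$, so it lies inside $J'$. Hence $F_J$ is part of $\pi_{\rho_t}$.

It follows that the labels beyond $\max(j_t,\rho_t)$, and the secrets beyond $\rho_t$, are uniform given the learner's view. So each item treated as incorrect is in fact correct with probability at most $1/|\mathbb F|$. The real and ideal games therefore agree, except with probability $T(2T^2+1)/|\mathbb F|\le1/T$.

*The learner rarely triggers an interval.* Let $X_J$ count the rounds of the ideal game in which $J$ is triggered and $\rho_t<\max J$. Until the reach is at least $\max J$, the polynomial $F_J$ affects the learner's view only through at most $T$ evaluations. Its values at any $T$ distinct points are independent and uniform under both $P$ and $Q_J$. So $X_J$ has the same law under both.

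Under $Q_J$, each triggering adds $\varepsilon/5$ to the regret on the stages in $J$. For large $T$ this gives

$$\mathbb E_PX_J=\mathbb E_{Q_J}X_J\le5R/\varepsilon+1\le L/\log K .$$

*The learner rarely holds a password.* Work under $P$ and fix a stage $j$. Suppose the reach becomes at least $j$ by the end of stage $j$. The lottery win that first achieves this occurs either in stage $j$, or in a round counted by $X_J$ for some $J\ni j$. Each round wins with conditional probability $1/N$. So this event has probability at most

$$\frac1N\Big(L+\sum_{J\ni j}\mathbb E_PX_J\Big)\le\frac14 .$$

In the real game, with probability at least $3/4-1/T\ge1/2$, every round of stage $j$ therefore has $\mathrm{pass}\ge\Delta$. Summing over the stages gives $R\ge\Delta LK/10=\Omega(A)$. ∎

## A Change of measure lemmas

*Proof.* (Lemma 6) Run $\mathcal B_K$ on i.i.d. outcomes from $D$. Let $p(D)$ be the law of its action in a uniformly random round.

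Fix $D'$ and put $Y=\frac1K\sum_tr_{D'}(a_t)\in[0,1]$. Then $\mathbb E_DY=r_{D'}(p(D))$. The regret bound gives $\mathbb E_{D'}Y\le K^{\beta-1}=\varepsilon$.

Let $S_t^2$ be the likelihood ratio of the first $t$ rounds under $D'$ against $D$, with $S_t\ge0$ and $S_0=1$. Write $h_t=H_{a_t}(D,D')$. Given the past and $a_t$, the mean of $S_t$ under $D$ is $S_{t-1}(1-h_t)$.

Let $\tau$ be the first time that $S_t\notin[1/2,3/2]$, or $K$ if there is none. Since $\mathbb E_DS_\tau^2\le1$,

$$\mathbb E_D(1-S_\tau)^2\le2(1-\mathbb E_DS_\tau)=2\,\mathbb E_D\sum_{t\le\tau}S_{t-1}h_t\le3K\,H_{p(D)}(D,D').$$

So $S_t$ leaves the interval with probability at most $12K\,H_{p(D)}(D,D')$. If it does not leave, then $S_K^2\ge1/4$. This event contributes at most $4\,\mathbb E_D[YS_K^2]\le4\,\mathbb E_{D'}Y\le4\varepsilon$ to $\mathbb E_DY$. ∎

*Proof.* (Lemma 9) We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$. The first assertion follows by applying it to $\mathbb P[t]/P_m[t]$ under $P_m$.

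For the second, condition on $\theta$. Let $h_t=H_{a_t}(D^m_t,D^\theta_t)$, with $h_t=0$ once $P_m[t]=0$. Since $1-h\le e^{-h}$, the process

$$Z_t=\sqrt{P_m[t]/P_\theta[t]}\ \exp\Big(\sum_{s<t}h_s\Big)$$

is a nonnegative supermartingale starting at $1$. Hence $\mathbb E\ln\max_tZ_t\le1$.

Let $\tau$ be the last round in which $m$ is alive. Then $P_m[\tau]\ge\mathbb P[\tau]/T^2\ge\mathbb P(\theta)P_\theta[\tau]/T^2$. Therefore

$$\sum_{s\le\tau}h_s\le1+\ln\max_tZ_t+\ln T+\tfrac12\ln\frac1{\mathbb P(\theta)} .$$

There are at most $2T^2$ labels, so the entropy of $\theta$ is $O(\log T)$. Averaging over $\theta$ gives the bound. The same argument with $\mathbb P$ in place of $P_m$ proves the last assertion. ∎

## B A learner with low peak regret

We prove Lemma 12. Take $T$ large enough that $\Delta\le\min(\varepsilon,1/2)$, and let $h=\lfloor1/(2\Delta)\rfloor$.

We use Hedge [FS97]. With $E$ experts, losses in $[0,1]$ and rate $\eta\in(0,1]$, its cumulative mixture loss is at all times at most $(1+\eta)$ times that of any expert, plus $2\ln E/\eta$.

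Take as experts all sequences with at most $2K$ switches among at most $2T^2$ advisers. We call the resulting algorithm the *tracker*. At all times, against any such sequence with loss $\Lambda$, the tracker has mixture loss at most

$$(1+\eta)\Lambda+O(K\log T/\eta). \tag{6}$$

By Doob's inequality, sampling from the mixture adds $O(\sqrt n)$ to the expected peak regret.

### B.1 The learner

A round is *eager* if it is preceded by $h$ rounds that all have the same node. It is *mature* if it is eager and has that node too. At most $n/h$ rounds are eager but not mature. For $q\ge2$, the *reference* of the $q$-th mature round is the $\lceil q/2\rceil$-th mature round. All these notions depend only on the outcome sequence.

> **Algorithm 2** (horizon $n$)
>
> Draw $\xi$ uniformly, once. In each round do the following.
>
> 1. Draw $\nu'$ uniformly. List all nodes seen and all passwords revealed so far.
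> 2. If the round is eager, play the previous node as the path. Let $t'$ be the reference that the round will have if it turns out to be mature. For every $J$ with $\min J>j_{t'}$, set $y_J$ to the value $F_J(\xi)$ seen in round $t'$. All other tags are $\bot$. If there is no such $t'$, use no tags.
> 3. If the round is not eager, use no tags. Choose the path by a tracker with $\eta=\min(1,\sqrt{K/n})$, run only on such rounds. Its advisers are the empty path and the nodes seen so far.
> 4. If $n\le L$, abstain. Otherwise choose the password by a tracker with $\eta=\varepsilon$. Its advisers are $\bot$ and the passwords revealed so far.

Advisers are indexed by the round in which their item appears and by its depth. Until then they recommend the empty path or $\bot$. The list supplies the losses of all advisers. The signals do not depend on the trackers' choices.

A round is a *ticket* for a password if a lottery win in that round would reveal it. Tickets depend only on the outcomes and on $\xi$. Except with probability $O(1/T)$, both of the following events hold.

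- **(E1)** Whenever $J$ is triggered in a mature round, $F_J$ is the same polynomial in that round and in its reference. Indeed, there are at most $T\log K$ pairs of polynomials to compare, and two distinct polynomials agree at $\xi$ with probability at most $T/|\mathbb F|$.
- **(E2)** No password remains unrevealed after $\lceil4N\ln T\rceil$ of its tickets. This is a union bound over at most $TK$ passwords.

The failure of these events contributes $O(1)$ to the peak regret, so we assume them. Fix a time $t\le n$ and a comparator with path $x$ and password $\pi$. Its toll is nonnegative, so we ignore it. The bounds below hold simultaneously for all $t$ and all comparators. Together they prove Lemma 12.

### B.2 Paths and tolls

**Claim 14.** *Up to time $t$, the learner's total of $3\varepsilon\cdot\mathrm{path}+\varepsilon\cdot\mathrm{toll}$, with the tracker charged its mixture loss, exceeds that of the comparator by $O(n^\beta\log T)$.*

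*Proof.* If $n<K$, the total is at most $4\varepsilon n\le4n^\beta$. So assume $n\ge K$.

*Rounds that are not eager.* Consider the sequence that plays the longest previously seen node that is a prefix of $x$, or the empty path if there is none. It switches at most $K$ times.

Suppose $x$ has path value $0$ in some round. Then the current node is a prefix of $x$. If that node was seen before, the sequence also has value $0$. Otherwise the sequence becomes longer after this round. So its loss exceeds that of $x$ by at most $K$. By (6), these rounds contribute $O(\varepsilon\sqrt{Kn}\log T)=O(n^\beta\log T)$.

*Eager rounds that are not mature.* By (1), these contribute at most $4\varepsilon n/h=O(\varepsilon\Delta n)=O(n^\beta)$.

*Mature rounds.* Here the learner plays the current node, so its path value is $0$. Suppose it pays a toll for $J$ in a mature round at stage $j$, whose reference has stage $j'$. Then $j'<\min J\le j$. By (E1), $J$ is marked in the reference as well.

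If $x$ has depth less than $j$, its path value is $1$ in the tolled round. Otherwise its depth is at least $\min J$, so its path value is $1$ in the reference. Charge the toll to the corresponding round.

A mature round is charged at most three times: once as itself and twice as a reference. Each toll costs $\varepsilon$, and each charged round costs the comparator $3\varepsilon$. So the mature rounds contribute at most zero. ∎

### B.3 Passwords

**Claim 15.** *Up to time $t$, the learner's mixture total of $\mathrm{pass}$ exceeds that of the comparator by $O(n^\beta\log^3T)$.*

*Proof.* If $n\le L$, the total is at most $\Delta n\le n^\beta$. So assume $n>L$.

By (1), $\varepsilon\Delta n=O(n^\beta)$ and $K/\varepsilon=O(L^\beta)$. Hence (6), applied to the adviser $\bot$, handles every comparator with loss at least $\Delta t$.

We may therefore assume that $\pi$ is a password, of depth $i^*$, with loss $b<\Delta t$. Call a round *good* if $\pi$ has value $0$ in it, and *bad* otherwise. There are $b$ bad rounds.

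For a round $s\le t$, let $d_s$ be the depth of the longest prefix of $\pi$ revealed before $s$. Let $k_s$ be the largest stage of a good round before $s$. Both are $0$ initially. Call $s$ *idle* if $d_s<\max(k_s,1)$.

Consider the sequence that abstains in idle rounds and otherwise plays the prefix of $\pi$ of depth $d_s$. It switches only when $d_s$ or $k_s$ increases, hence at most $2K$ times. Let $b_0$ be the number of bad idle rounds. In the rounds that are not idle, the sequence loses at most $b-b_0+K$, because a loss in a good round increases $k_s$.

We now count the good idle rounds.

- At most $K$ of them have $j_s>k_s$.
- If $j_s<k_s$, the learner's list contains the correct path of depth $k_s$. Item 3 of the signal then gives $d_{s+1}\ge k_s>d_s$. This happens at most $K$ times.
- The others have $j_s=k_s>d_s$. Call them *waiting*.

Consider a maximal string of consecutive waiting rounds. They all have the same node, so all but the first $h$ are mature. The round just before the string either increased $k_s$ or was idle. In the latter case it was bad: it was not waiting, and a good round at a lower stage would have ended the idleness. So there are at most $K+b_0$ strings, and at most $h(K+b_0)$ waiting rounds that are not mature.

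At most $2b+1$ mature rounds have a bad reference or none. We count the remaining mature waiting rounds by their index $q$ among the mature rounds, one range $2^e<q\le2^{e+1}$ at a time.

Let $k$ be the largest stage of a good round up to and including the $2^e$-th mature round. The rounds being counted have stages in $[k,i^*]$, and their references have stages at most $k$. Partition $[k,i^*]$ into $\{k\}$ and at most $2\log K$ dyadic intervals to its right.

Every counted round whose stage lies in a piece $J$ is a ticket for the prefix of $\pi$ of depth $\max J$. For a singleton this is immediate. For a larger piece, the round and its reference are both good and $\max J\le i^*$, so they share $F_J$. Since $\min J>k$, the learner sets the tag $y_J$ and triggers $J$.

This prefix is still unrevealed in a waiting round. By (E2), each piece therefore accounts for $O(L\log T)$ rounds. Summing over pieces and ranges gives $O(L\log^3T)$ rounds.

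Each idle round costs $\Delta$. Since $\Delta\le1/2$ and $\Delta h\le1/2$, the total loss of the sequence is at most

$$b-b_0+K+\Delta\Big(b_0+2K+h(K+b_0)+2b+O(L\log^3T)\Big)\le b+O\big(K+\Delta^2n+L^\beta\log^3T\big).$$

This is $b+O(n^\beta\log^3T)$. Finally apply (6) with $\eta=\varepsilon$, and use $\varepsilon b\le\varepsilon\Delta n=O(n^\beta)$. ∎
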